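# Lipschitz stability and a polyhedral normal form for the efficient sets of generic linear vector semi-infinite problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear vector semi-infinite problems in finitely many variables, with continuous data on a compact Hausdorff index set. The ordering cone is closed, convex, pointed and has interior points. Todorov proved, for the nonnegative orthant, that the weakly efficient set is Kuratowski continuous at a dense $G_\delta$ set of solvable problems. We show that on an open dense set of feasible problems the efficient and weakly efficient sets coincide and satisfy a global Lipschitz estimate, with weight $1+|x|$, under perturbations of all data. Near each such problem, all efficient sets are bi-Lipschitz copies of the efficient set of one problem with finitely many constraints. Under the Slater condition we characterize the pseudo-Lipschitz property and find the largest open set on which either solution map is Kuratowski continuous. For fixed constraints satisfying the Slater condition, both maps are Kuratowski continuous at almost every objective.

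KEY WORDS Linear vector semi-infinite optimization, Kuratowski convergence, Lipschitz stability, Nürnberger condition, well-posedness.

# 1 Introduction

Todorov [1] obtained two generic continuity theorems in linear vector semi-infinite optimization. His Theorem 3.8 gives Kuratowski continuity of the weakly efficient map at a dense $G_\delta$ set of solvable problems. His Theorem 3.6 treats the efficient map, but only the objective varies, there must be at least as many criteria as variables, and the feasible set must have Wegmann's property $(P^*)$. The continuity of the efficient map under perturbations of all data is left open there.

Later work includes criteria for semi-continuity [2], and density or category results for convex problems [3,4]. Chuong, Huy and Yao [5] gave sufficient conditions for the pseudo-Lipschitz property of the efficient map when the objective and the right-hand side vary. Lipschitz moduli of epigraphical Pareto front maps of finite problems are computed in [6]. More is known for one criterion. There a condition of Nürnberger [7] characterizes Lipschitz stability [8], and strong uniqueness is generic [9]. With several criteria the solution set is usually not a point, and it may be nonconvex and unbounded. We know of no earlier counterpart of the normal form or of the characterization proved below.

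We first fix the parameter space. Let $T\ne\emptyset$ be a compact Hausdorff space, let $N,l\ge1$, and let
$$\sigma=(B,b,P)\in\Theta=C(T)^N\times C(T)\times\mathbb R^{l\times N}.$$
Vectors carry the Euclidean norm $|\cdot|$. We put $\|\sigma\|=\|B\|+\|b\|+\|P\|$, with supremum norms for $B,b$ and the operator norm for $P$. This norm is equivalent to the one in [1]. The feasible set is
$$Z(\sigma)=\{x\in\mathbb R^N:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$
Throughout, $K\subset\mathbb R^l$ is a closed convex pointed cone with nonempty interior, and $K^*$ is its dual cone. The case in [1] is $K=\mathbb R^l_+$.

**Definition 1.1** A point $x\in Z(\sigma)$ is *efficient* if no $y\in Z(\sigma)$ satisfies $P(x-y)\in K\setminus\{0\}$. It is *weakly efficient* if no $y\in Z(\sigma)$ satisfies $P(x-y)\in\operatorname{int}K$. It is *strictly efficient* if $y\in Z(\sigma)$ and $P(x-y)\in K$ imply $y=x$.

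The efficient and weakly efficient sets are denoted by $F(\sigma)\subset FW(\sigma)$. The sets of problems with $Z(\sigma)$, $F(\sigma)$, $FW(\sigma)$ nonempty are $L_Z$, $L_M$, $L_W$, respectively.

**Definition 1.2** The *Slater condition* holds for $\sigma$ if some $x^\circ$ satisfies $\langle B(t),x^\circ\rangle<b(t)$ for all $t\in T$.

The set $\mathcal S$ of these problems is open in $\Theta$ and dense in $L_Z$.

**Definition 1.3** A multivalued map $G$ from $\Theta$ to $\mathbb R^N$ is *Kuratowski continuous* at $\sigma$ if $Li\,G(\sigma_k)=Ls\,G(\sigma_k)=G(\sigma)$ whenever $\sigma_k\to\sigma$. Here $Li$ and $Ls$ are the lower and upper set limits. The map is *pseudo-Lipschitz* at a point $(\sigma,\bar x)$ of its graph if there are neighbourhoods $U\ni\sigma$, $V\ni\bar x$ and a constant $\kappa$ with
$$\operatorname{dist}(x,G(\sigma''))\le\kappa\|\sigma'-\sigma''\|\qquad(\sigma',\sigma''\in U,\ x\in G(\sigma')\cap V).$$

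Our main result, Theorem 3.1, gives an open set $\mathcal U$, dense in $L_Z$, on which $F=FW$. Each point of $\mathcal U$ has a neighbourhood in which
$$\operatorname{dist}(x,F(\sigma'))\le\kappa\big(\|b-b'\|+|x|\,\|B-B'\|\big)\qquad\text{for all }x\in F(\sigma).$$
In particular, small changes of the objective leave the efficient set unchanged. The estimate comes from homeomorphisms of $\mathbb R^N$ which carry all these efficient sets onto one union of faces of a polyhedron. If $|T|\ge N$, as in [1], then $\mathcal U\cap L_W$ is dense in $L_W$.

Theorem 3.3 and Corollary 3.4 describe, within $\mathcal S$, where continuity on a whole neighbourhood occurs. Theorem 3.5 removes the assumptions $(P^*)$ and $l\ge N$ from Theorem 3.6 of [1], for constraints satisfying the Slater condition.

Section 2 recalls the known facts we need and constructs the normal form. The continuity theorems are in Section 3.

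# 2 Structure of the efficient sets

A *multiplier* at $x\in Z(\sigma)$ is a triple $(\lambda,J,\mu)$, where $\lambda\in K^*$ is a unit vector, $J\subset T$ is a possibly empty set of at most $N$ indices active at $x$, $\mu_t>0$ for $t\in J$, and
$$P^\top\lambda+\sum_{t\in J}\mu_tB(t)=0.\tag{1}$$
By separation, $x\in FW(\sigma)$ if and only if $x$ minimizes $\langle\lambda,P\,\cdot\rangle$ on $Z(\sigma)$ for some unit $\lambda\in K^*$. The Karush–Kuhn–Tucker theorem for continuous linear semi-infinite programs [10] and Carathéodory's theorem then give the following.

**Theorem 2.1** *Let $\sigma\in\mathcal S$. A feasible point is weakly efficient if and only if it has a multiplier.*

The next theorem is due to Fu, Pokorný and Rataj [11, Theorem A of the arXiv version]. It sharpens a theorem of Ewald, Larman and Rogers [12], and we use it only in Theorem 3.5.

**Theorem 2.2** *Let $Z\subset\mathbb R^N$, $N\ge2$, be closed and convex. Consider the pairs $(v,u)$ of unit vectors such that a nondegenerate segment of $Z$ with direction $v$ lies in a supporting hyperplane with outer normal $u$. The set of these pairs has $\sigma$-finite $(N-2)$-dimensional Minkowski content, and hence $\sigma$-finite Hausdorff measure $\mathcal H^{N-2}$.*

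We also record some standard consequences of the Slater condition.

**Lemma 2.3** *Let $\sigma\in\mathcal S$ and $r>0$. There are a neighbourhood $U\subset\mathcal S$ of $\sigma$ and a constant $\kappa_0$ such that, for $\sigma',\sigma''\in U$ and $x\in Z(\sigma')$ with $|x|\le r$:*

*(a) $\operatorname{dist}(x,Z(\sigma''))\le\kappa_0\|\sigma'-\sigma''\|$;*

*(b) every multiplier of $\sigma'$ at $x$ satisfies $\sum\mu_t\le\kappa_0$.*

*Moreover, $Ls\,FW(\sigma_k)\subset FW(\sigma)$ whenever $\sigma_k\to\sigma$.*

Proof: Choose a bounded $U$ such that $x^\circ$ satisfies all constraints of all problems in $U$ with slack at least $s>0$. The point $x$ violates the constraints of $\sigma''$ by at most $e=(1+r)\|\sigma'-\sigma''\|$. Hence $(sx+ex^\circ)/(s+e)\in Z(\sigma'')$, which gives (a). Multiplying (1) by $x-x^\circ$ gives $s\sum\mu_t\le\|P'\||x-x^\circ|$, and (b) follows.

Now let $x_k\in FW(\sigma_k)$ and $x_k\to x$. Then $x\in Z(\sigma)$. Suppose $P(x-y)\in\operatorname{int}K$ for some $y\in Z(\sigma)$. By (a), applied with $r\ge|y|$, there are $y_k\in Z(\sigma_k)$ tending to $y$. Then $P_k(x_k-y_k)\in\operatorname{int}K$ for large $k$, a contradiction. $\diamond$

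To control unbounded sets we use homogeneous coordinates. Put
$$a(t)=(B(t),-b(t)),\qquad w(x)=\sqrt{1+|x|^2},\qquad \xi(x)=\frac{(x,1)}{w(x)},$$
and let $H=\{\xi\in\mathbb R^{N+1}:|\xi|=1,\ \xi_{N+1}\ge0\}$. The constraints become $\langle a(t),\xi(x)\rangle\le0$.

**Definition 2.4** A problem $\sigma\in\mathcal S$ is *simple* if there are $t_1,\dots,t_n\in T$, $n\ge1$, for which the vectors $a_j=(B_j,-b_j)=a(t_j)$ and the compact set
$$D=\{\xi\in H:\langle a_j,\xi\rangle\le0,\ j=1,\dots,n\}$$
satisfy the following conditions.

(S1) For each $\xi\in D$, the vectors $B_j$ with $\langle a_j,\xi\rangle=0$ are linearly independent.

(S2) For each $t\in T$, either $a(t)\in\{a_1,\dots,a_n\}$, or $\langle a(t),\xi\rangle<0$ for all $\xi\in D$.

(S3) For each $J\subset\{1,\dots,n\}$, the subspace $E_J=\{v:\langle B_j,v\rangle=0,\ j\in J\}$ satisfies $P(E_J)\cap\operatorname{int}K\ne\emptyset$ or $E_J\cap P^{-1}(K)=\{0\}$.

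**Proposition 2.5** *The simple problems are dense in $\mathcal S$. If $\sigma\in\mathcal S$ and $Z(\sigma)$ is bounded, then $\sigma$ is a limit of simple problems with the same $B$.*

Proof: For a fixed subspace $E$, both alternatives in (S3) are open conditions on $P$. If the second fails, take $0\ne v\in E$ with $Pv\in K$, and take $c\in\operatorname{int}K$. Then $P+\varepsilon cv^\top$ satisfies the first for every $\varepsilon>0$. So, once the $B_j$ are chosen, (S3) holds for an open dense set of $P$. Since $\mathcal S$ is open, it remains to obtain (S1) and (S2) by arbitrarily small changes of the constraints.

Say that $a_1,\dots,a_n$ are in general position if any $N+1$ or fewer of the vectors $(0,\dots,0,1),a_1,\dots,a_n$ are linearly independent. In that case at most $N$ of the $a_j$ are orthogonal to a given $\xi\neq0$, and the corresponding $B_j$ are independent. Thus (S1) holds.

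1. If $T$ is finite, take all its points as the $t_j$ and move the $a(t_j)$ into general position. Condition (S2) is trivial.

2. Let $T$ be infinite. By Urysohn's lemma, after a small change we may assume that $a(T)$ spans $\mathbb R^{N+1}$. Then $A=\operatorname{conv}(a(T)\cup\{0\})$ contains a closed ball, with centre $q$ and radius $r>0$, say. For $0<\varepsilon<1$ put $a^\varepsilon=(1-\varepsilon)a+\varepsilon q$. The ball of radius $\varepsilon r$ about each $a^\varepsilon(t)$ lies in $A$.

   Choose distinct $t_1,\dots,t_n$ such that the $a(t_j)$ form an $\varepsilon r/4$-net of $a(T)$. Choose $a_j$ in general position with $|a_j-a(t_j)|\le\varepsilon r/4$, and define $D$ by these $a_j$. For $\xi\in D$ we have $\langle\cdot,\xi\rangle\le\varepsilon r/2$ on $A$. Therefore
   $$\langle a^\varepsilon(t),\xi\rangle\le-\varepsilon r/2\qquad(t\in T,\ \xi\in D).$$
   Take continuous $\varphi_j:T\to[0,1]$ with disjoint supports, such that $\varphi_j(t_j)=1$ and $|a(t)-a(t_j)|\le\varepsilon$ on the support of $\varphi_j$. The function
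   $$\tilde a=\sum_j\varphi_ja_j+\Big(1-\sum_j\varphi_j\Big)a^\varepsilon$$
   satisfies $\tilde a(t_j)=a_j$, (S1), (S2) and $\|\tilde a-a\|=O(\varepsilon)$.

3. Let $Z(\sigma)$ be bounded. We now change only $b$. The points at distance exactly $\varepsilon$ from $Z(\sigma)$ form a compact set, and each violates a constraint. So finitely many constraints $t_1,\dots,t_n$ exclude all of them. By convexity, these constraints define a polytope inside the $\varepsilon$-neighbourhood of $Z(\sigma)$.

   Put $B_j=B(t_j)$. Choose $b_j\in(b(t_j)-\varepsilon,b(t_j))$ such that every subsystem $\langle B_j,x\rangle=b_j$, $j\in J$, with dependent vectors $B_j$ is inconsistent. This only requires $(b_j)$ to avoid finitely many proper subspaces. For small $\varepsilon$ the polytope $Z_0=\{x:\langle B_j,x\rangle\le b_j\text{ for all }j\}$ contains $x^\circ$. Discard the indices which are nowhere active on $Z_0$; this does not change $Z_0$. Since $D=\xi(Z_0)$, condition (S1) holds for $a_j=(B_j,-b_j)$.

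   The continuous function $h(t)=\max_{x\in Z_0}\langle B(t),x\rangle$ satisfies $h(t_j)=b_j$ and $h\le b+\varepsilon\|B\|$. Put
   $$\delta(t)=\min_j|a(t)-a(t_j)|,\qquad \tilde b=\min\{b+\varepsilon(1+\|B\|),\ h+m\delta\}.$$
   The function $\delta$ has no zero on the compact set $\{h\le b-\varepsilon\}$. So for large $m>0$ we have $\tilde b\ge b-\varepsilon$, and hence $\|\tilde b-b\|=O(\varepsilon)$. If $\delta(t)=0$, then $(B(t),\tilde b(t))=(B_j,b_j)$ for some $j$. Otherwise $\tilde b(t)>h(t)$. This is (S2). $\diamond$

In the next three statements $\sigma_0$ is a fixed simple problem, with constraint function $a^0$, objective $P_0$, and $t_j,a_j,D$ as in Definition 2.4. Put
$$\ell_j(x)=\langle B_j,x\rangle-b_j,\qquad Z_0=\{x:\ell_j(x)\le0,\ j=1,\dots,n\},$$
and let $J(z)=\{j:\ell_j(z)=0\}$ for $z\in Z_0$.

**Lemma 2.6** *For $z\in Z_0$ and $J=J(z)$, exactly one of the following holds:*

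*($\alpha$) some $v$ satisfies $\langle B_j,v\rangle<0$ for $j\in J$ and $P_0v\in-\operatorname{int}K$;*

*($\beta$) only $v=0$ satisfies $\langle B_j,v\rangle\le0$ for $j\in J$ and $P_0v\in-K$.*

Proof: The two cases exclude each other because $0\notin\operatorname{int}K$. If ($\alpha$) fails, separation gives $\lambda\in K^*$ and $\mu_j\ge0$, not all zero, with
$$P_0^\top\lambda+\sum_{j\in J}\mu_jB_j=0.$$
By (S1), $\lambda\ne0$. Let $I=\{j:\mu_j>0\}$. Since $\lambda$ annihilates $P_0(E_I)$, this subspace misses $\operatorname{int}K$. By (S3), $E_I\cap P_0^{-1}(K)=\{0\}$.

Let $v$ solve the system in ($\beta$), and multiply the displayed identity by $v$. All terms are nonpositive, so all vanish. Hence $-v\in E_I\cap P_0^{-1}(K)$ and $v=0$. $\diamond$

A problem near $\sigma_0$ may have infinitely many irredundant constraints. We group them into $n$ clusters and straighten all clusters by one change of variables. Gluing transversal vector fields by a partition of unity is a familiar device in the stability theory of feasible sets; compare [13].

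**Proposition 2.7** *For every sufficiently small $\eta>0$ there is an open ball $U\subset\mathcal S$ about $\sigma_0$, of radius at most $\eta$, with the following property. For $\sigma\in U$ put*
$$T_j=\{t:|a^0(t)-a_j|\le\eta\},\qquad g_j^\sigma(x)=\max_{t\in T_j}\big(\langle B(t),x\rangle-b(t)\big).$$
*Then $Z(\sigma)=\{x:g_j^\sigma(x)\le0\text{ for all }j\}$. Moreover, there are a constant $M$ and homeomorphisms $\Psi_\sigma$ of $\mathbb R^N$, depending only on $(B,b)$, such that for $\sigma,\sigma'\in U$:*

*(a) $\Psi_\sigma-\mathrm{id}$ is $\frac12$-Lipschitz;*

*(b) $|\Psi_\sigma(x)-\Psi_{\sigma'}(x)|\le M(\|b-b'\|+|x|\,\|B-B'\|)$ for all $x$;*

*(c) $\Psi_\sigma(Z(\sigma))=Z_0$, and $J(\Psi_\sigma(x))=\{j:g_j^\sigma(x)=0\}$ for $x\in Z(\sigma)$.*

Proof:

1. By (S1) and compactness there is $\rho>0$ with the following property: if $\xi\in H$ and $\max_j\langle a_j,\xi\rangle\le\rho$, then the $B_i$ indexed by
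   $$I(\xi)=\{i:|\langle a_i,\xi\rangle|\le\rho\}$$
   are independent. For the remaining $\xi\in H$ put $I(\xi)=\emptyset$.

   Each $\xi$ has a neighbourhood in $H$ on which $I(\cdot)\subset I(\xi)$. On it, choose constant vectors $W_1,\dots,W_n$ with $\langle B_i,W_j\rangle=\delta_{ij}$ for $i\in I(\xi)$. These conditions are affine. A finite Lipschitz partition of unity therefore gives Lipschitz maps $W_j:H\to\mathbb R^N$ with
   $$\langle B_i,W_j(\xi)\rangle=\delta_{ij}\qquad(\xi\in H,\ i\in I(\xi),\ 1\le j\le n).\tag{2}$$
   Put $M=\sum_j(\sup|W_j|+2\operatorname{Lip}W_j)$. Neither $\rho$ nor $M$ depends on $\eta$. We require
   $$2M\eta\le\tfrac12,\qquad2\eta<\rho,\qquad2M\eta\max_j|B_j|<\rho.\tag{3}$$

2. The set $T_*=\{t:|a^0(t)-a_j|\ge\eta\text{ for all }j\}$ is compact, and together with the $T_j$ it covers $T$. We claim that, for $U$ small, $\sigma\in U$ and $\xi\in H$, the inequalities $\langle a(t_j),\xi\rangle\le0$, $j=1,\dots,n$, imply $\langle a(t),\xi\rangle<0$ for all $t\in T_*$.

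   Otherwise, passing to limits in the compact sets $H$ and $a^0(T_*)$ gives $\xi\in D$ and $t\in T_*$ with $\langle a^0(t),\xi\rangle\ge0$. This contradicts (S2). Since $t_j\in T_j$, the description of $Z(\sigma)$ follows.

3. Let $e_j^\sigma=g_j^\sigma-\ell_j$. Then $e_j^\sigma(x)=\max_{t\in T_j}\langle a(t)-a_j,(x,1)\rangle$, and $|a(t)-a_j|\le2\eta$ on $T_j$. So $e_j^\sigma$ is $2\eta$-Lipschitz and $|e_j^\sigma(x)|\le2\eta w(x)$. Define
   $$\Psi_\sigma(x)=x+\sum_{j=1}^ne_j^\sigma(x)\,W_j(\xi(x)).$$
   Since $|\xi(x)-\xi(y)|\le2|x-y|/w(y)$, the values of the $j$-th summand at $x$ and $y$ differ by at most
   $$2\eta|x-y|\sup|W_j|+2\eta w(y)\operatorname{Lip}W_j\cdot\frac{2|x-y|}{w(y)}.$$
   Thus $\Psi_\sigma-\mathrm{id}$ is $2M\eta$-Lipschitz, which gives (a). By the contraction principle, $\Psi_\sigma$ is a homeomorphism onto $\mathbb R^N$. Statement (b) follows from $|e_j^\sigma(x)-e_j^{\sigma'}(x)|\le\|b-b'\|+|x|\,\|B-B'\|$.

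4. We have $|\Psi_\sigma(x)-x|\le2M\eta w(x)$. By (3), both $g_j^\sigma(x)$ and $\ell_j(\Psi_\sigma(x))$ differ from $\ell_j(x)$ by less than $\rho w(x)$.

   If $\ell_j(x)>\rho w(x)$ for some $j$, then $x\notin Z(\sigma)$ and $\Psi_\sigma(x)\notin Z_0$. Suppose there is no such $j$. For $i\in I(\xi(x))$, formula (2) gives
   $$\ell_i(\Psi_\sigma(x))=\ell_i(x)+e_i^\sigma(x)=g_i^\sigma(x).$$
   For every other $i$ we have $\ell_i(x)<-\rho w(x)$, so both $\ell_i(\Psi_\sigma(x))$ and $g_i^\sigma(x)$ are negative. This proves (c). $\diamond$

The map $\Psi_\sigma$ does not preserve objective values. It nevertheless preserves efficiency.

**Proposition 2.8** *Let $F_0$ be the efficient set of $P_0$ on $Z_0$. If $\eta$ in Proposition 2.7 is small enough, then*
$$F(\sigma)=FW(\sigma)=\Psi_\sigma^{-1}(F_0)\qquad(\sigma\in U),$$
*and all points of this set are strictly efficient. The set $F_0$ is a union of closed faces of $Z_0$ of dimension at most $l-1$.*

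Proof: There are finitely many sets $J(z)$. For small $\eta$, the alternative of Lemma 2.6 that holds for each of them persists when the $B_j$ and $P_0$ are moved by at most $2\eta$. In case ($\alpha$) the same $v$ works. In case ($\beta$) this follows from compactness of the unit sphere.

Let $x\in Z(\sigma)$ and $J=J(\Psi_\sigma(x))=\{j:g_j^\sigma(x)=0\}$.

In case ($\alpha$), we have $Pv\in-\operatorname{int}K$ and $\langle B(t),v\rangle<0$ for all $t\in T_j$, $j\in J$. Hence $x+sv\in Z(\sigma)$ for small $s>0$, and $x\notin FW(\sigma)$.

In case ($\beta$), choose for each $j\in J$ an index $\tau_j\in T_j$ active at $x$. Let $y\in Z(\sigma)$ and $P(x-y)\in K$. Then $v=y-x$ satisfies $\langle B(\tau_j),v\rangle\le0$ for $j\in J$ and $Pv\in-K$. Hence $v=0$, and $x$ is strictly efficient.

The same two arguments, applied to the finite problem, show that $F_0$ consists of the points $z\in Z_0$ for which $J(z)$ satisfies ($\beta$). This proves the displayed formula. Property ($\beta$) passes to larger index sets, so $F_0$ is a union of closed faces. Under ($\beta$), $P_0$ maps $E_J$ injectively onto a proper subspace of $\mathbb R^l$, so $\dim E_J\le l-1$. $\diamond$

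For the orthant, the first assertion of the next lemma follows from Theorem 2.1 of [1]. We include a proof for general $K$.

**Lemma 2.9** *If $|T|\ge N$, every $\sigma\in L_W$ is a limit of problems in $\mathcal S\cap\operatorname{int}L_W$. If also $\sigma\in\mathcal S$ and $B(T)$ spans $\mathbb R^N$, only $P$ has to be changed.*

Proof: For some unit $\lambda\in K^*$, the functional $u=-P^\top\lambda$ attains its maximum on $Z(\sigma)$. It is nonpositive on the recession cone $\{d:\langle B(t),d\rangle\le0\text{ for all }t\}$. Hence $u$ lies in the closure of the convex cone generated by $B(T)$.

If necessary, increase $b$ slightly to obtain the Slater condition. Then, if necessary, replace $B$ by a much closer $B'$ whose range spans $\mathbb R^N$. In this way we find $u'$, as close to $u$ as we wish, in the interior of the convex cone generated by $B'(T)$.

Put $P'=P-\lambda(u'-u)^\top$. Then $\langle\lambda,P'd\rangle=-\langle u',d\rangle>0$ for every unit recession direction $d$ of the new feasible set. By compactness this property persists for nearby problems, as does the Slater condition. For all of them the scalarized objective attains its minimum, so they belong to $L_W$. $\diamond$

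# 3 Lipschitz continuity of the efficient maps

We can now prove the main theorem.

**Theorem 3.1** *There is an open set $\mathcal U\subset\mathcal S$, dense in $L_Z$, with the following property. Each point of $\mathcal U$ has a neighbourhood $U$ for which there exist a polyhedron $Z_0$, a linear objective with efficient set $F_0$ on $Z_0$, a constant $\kappa$, and homeomorphisms $\Psi_\sigma$ of $\mathbb R^N$ depending only on $(B,b)$, such that for all $\sigma,\sigma'\in U$:*

*(i) $\Psi_\sigma(Z(\sigma))=Z_0$ and $F(\sigma)=FW(\sigma)=\Psi_\sigma^{-1}(F_0)$, and every point of this set is strictly efficient;*

*(ii) $\frac12|x-y|\le|\Psi_\sigma(x)-\Psi_\sigma(y)|\le\frac32|x-y|$ for all $x,y\in\mathbb R^N$;*

*(iii) the map $\Phi=\Psi_{\sigma'}^{-1}\circ\Psi_\sigma$ carries $F(\sigma)$ onto $F(\sigma')$, and*
$$|\Phi(x)-x|\le\kappa\big(\|b-b'\|+|x|\,\|B-B'\|\big)\qquad(x\in\mathbb R^N).\tag{4}$$

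*In particular, $F$ and $FW$ are Kuratowski continuous on $\mathcal U$.*

*If $|T|\ge N$, then $\mathcal U\cap L_W=\mathcal U\cap L_M$ is open in $\Theta$ and dense in $L_W$. Every problem in $\mathcal S$ with bounded feasible set is a limit of problems in $\mathcal U$ with the same $B$.*

Proof: Let $\mathcal U$ be the union of the balls $U$ given by Proposition 2.8 for all simple problems. Proposition 2.5 gives its density in $L_Z$ and the last assertion. Statements (i) and (ii) follow from Propositions 2.7 and 2.8. By (ii),
$$|\Phi(x)-x|\le2|\Psi_{\sigma'}(\Phi(x))-\Psi_{\sigma'}(x)|=2|\Psi_\sigma(x)-\Psi_{\sigma'}(x)|,$$
so (4) holds with $\kappa=2M$.

The sets $F(\sigma)$ are closed. Applying (4) in both directions therefore gives Kuratowski continuity. By (i), each ball $U$ is either contained in $L_M$ or disjoint from $L_W$. Thus $\mathcal U\cap L_W=\mathcal U\cap L_M$ is open, and Lemma 2.9 gives its density in $L_W$. $\diamond$

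**Remark:** When $B$ is kept fixed, (4) is a Lipschitz estimate in the Hausdorff distance, even for unbounded efficient sets. When $B$ varies, the factor $|x|$ cannot be omitted. Take $N=l=2$, $K=\mathbb R^2_+$, $P=\mathrm{id}$ and the single constraint $x_1+x_2\ge0$. For all nearby problems the efficient set is the boundary line of the feasible half-plane. Any small rotation of $B$ moves this line by an infinite Hausdorff distance.

In [1], following Tanino and Sawaragi, a problem is called *well-posed* if its solution map is upper and lower semi-continuous there, in the sense of open sets. On $\mathcal U$ this property can be decided completely.

**Corollary 3.2** *Let $N\ge2$. A problem $\sigma\in\mathcal U$ is well-posed if and only if $F(\sigma)$ is bounded.*

Proof: Lower semi-continuity follows from (4). If $F(\sigma)$ is bounded, it is compact, and (4) also gives upper semi-continuity.

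Let $F(\sigma)$ be unbounded. If its boundary were bounded, $F(\sigma)$ would contain the complement of a ball, since $N\ge2$. Then $Z(\sigma)=Z_0=\mathbb R^N$ and all $B_j$ would vanish, contrary to (S1). So there are $x_k\in F(\sigma)$ and $z_k\to0$ with $|x_k|\to\infty$ and $x_k+z_k\notin F(\sigma)$.

The problems $\sigma_k=(B,b+\langle B,z_k\rangle,P)$ tend to $\sigma$, and $F(\sigma_k)=F(\sigma)+z_k$. The open set $\mathbb R^N\setminus\{x_k+z_k:k\ge1\}$ contains $F(\sigma)$ but no $F(\sigma_k)$. $\diamond$

We next find the largest open subset of $\mathcal S$ on which continuity holds. For $\sigma\in\mathcal S$, call $\bar x\in FW(\sigma)$ *regular* if every multiplier $(\lambda,J,\mu)$ at $\bar x$ satisfies
$$\langle B(t),v\rangle=0\ \ (t\in J),\quad Pv\in-K\quad\Longrightarrow\quad v=0.\tag{5}$$
For $l=1$ this says that no multiplier has fewer than $N$ indices, which is Nürnberger's condition. The next theorem is thus a vector counterpart of the characterization in [8]. The passage from a growth estimate to stability is a known scheme in vector optimization; see [14].

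**Theorem 3.3** *For $\sigma\in\mathcal S$ and $\bar x\in FW(\sigma)$ the following are equivalent.*

*(a) The point $\bar x$ is regular.*

*(b) There are neighbourhoods $U\ni\sigma$, $V\ni\bar x$ and a constant $\kappa$ such that, for $\sigma',\sigma''\in U$, every $x\in FW(\sigma')\cap V$ is regular and strictly efficient for $\sigma'$, and $\operatorname{dist}(x,F(\sigma''))\le\kappa\|\sigma'-\sigma''\|$.*

*(c) Both $F$ and $FW$ are pseudo-Lipschitz at $(\sigma,\bar x)$.*

*(d) For at least one $G\in\{F,FW\}$, the function $(b',P')\mapsto\operatorname{dist}(\bar x,G(B,b',P'))\in[0,\infty]$ is continuous on a neighbourhood of $(b,P)$.*

Proof: (a)$\Rightarrow$(b). We claim that there are $\gamma>0$ and bounded neighbourhoods $U,V$ such that
$$\gamma|v|\le\max\big(\{0\}\cup\{\langle B'(t),v\rangle:t\in J\}\big)+\operatorname{dist}(P'v,-K)\qquad(v\in\mathbb R^N)\tag{6}$$
for every $\sigma'\in U$ and every multiplier $(\lambda,J,\mu)$ of $\sigma'$ at a point of $V$.

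Otherwise there are $\sigma_k\to\sigma$, $x_k\to\bar x$, multipliers $(\lambda_k,J_k,\mu_k)$ at $x_k$, and unit vectors $v_k$ for which the right side tends to zero. Pass to a subsequence with $J_k=\{t_{k1},\dots,t_{km}\}$ and $m$ fixed. By Lemma 2.3(b) and compactness of $a(T)$, we may assume that $\lambda_k$, $v_k$ and the weights converge, and that the constraint vector of $\sigma_k$ at $t_{ki}$ tends to $a(t_i)$ for some $t_i\in T$.

Each $t_i$ is active at $\bar x$. After removing zero weights and merging repeated indices, we get a multiplier $(\lambda,J,\mu)$ at $\bar x$. The limit $v$ is a unit vector with $\langle B(t),v\rangle\le0$ on $J$ and $Pv\in-K$. Multiplying (1) by $v$ shows that $\langle B(t),v\rangle=0$ on $J$. This contradicts (5) and proves the claim.

Let $x\in FW(\sigma')\cap V$. It is regular by (6), and it has a multiplier $(\lambda,J,\mu)$ by Theorem 2.1. Put $\eta=\|\sigma'-\sigma''\|$. After shrinking $U$, Lemma 2.3 gives $\tilde x\in Z(\sigma'')$ with $|\tilde x-x|\le\kappa_0\eta$. Consider
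$$Y=\{y\in Z(\sigma''):P''(\tilde x-y)\in K\}.$$
For $y\in Y$, $v=y-x$ and $t\in J$ we have
$$\langle B'(t),v\rangle=\langle B'(t),y\rangle-b'(t)\le\eta(1+|x|+|v|),$$
$$\operatorname{dist}(P'v,-K)\le|P'v-P''(y-\tilde x)|\le\eta|v|+\|P''\|\kappa_0\eta.$$
Shrink $U$ so that $\eta\le\gamma/4$. Then (6) gives $|y-x|\le\kappa\eta$ on $Y$, with a uniform $\kappa$.

So $Y$ is compact and nonempty. Fix $\lambda_0\in\operatorname{int}K^*$. A minimizer of $\langle\lambda_0,P''\cdot\rangle$ on $Y$ belongs to $F(\sigma'')$, which proves the estimate. Taking $\sigma''=\sigma'$ gives $Y=\{x\}$, so $x$ is strictly efficient.

(b)$\Rightarrow$(c). This is immediate.

(c)$\Rightarrow$(d). The distance from $\bar x$ to $FW(\sigma')$ tends to zero as $\sigma'\to\sigma$. Near $\sigma$ it is therefore determined by points of $V$, and so it is a Lipschitz function of $\sigma'$.

(d)$\Rightarrow$(a). Suppose (5) fails for a multiplier $(\lambda,J,\mu)$ and a unit vector $v$. For small $\varepsilon>0$ put
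$$\Gamma=\{d:\langle B(t),d\rangle\le0,\ t\in J\},\qquad b_\varepsilon(t)=b(t)+\varepsilon\operatorname{dist}\big(B(t),\{0\}\cup B(J)\big).$$
Let $Z_\varepsilon$ be the feasible set of $(B,b_\varepsilon)$. The constraints in $J$ are unchanged, so $Z_\varepsilon\subset\bar x+\Gamma$. Conversely, let $d\in\Gamma$ with $|d|<\varepsilon$, and let $q$ be a point of $\{0\}\cup B(J)$ nearest to $B(t)$. Then
$$\langle B(t),\bar x+d\rangle\le b(t)+\langle q,d\rangle+|B(t)-q||d|\le b_\varepsilon(t).$$
Thus $Z_\varepsilon$ and $\bar x+\Gamma$ coincide in the open ball $O$ of radius $\varepsilon$ about $\bar x$.

Let $G$ be either map, and write $G(Q)=G(B,b_\varepsilon,Q)$. If $\bar x\notin G(Q)$, there is $d\in\Gamma$ with $-Qd\in K\setminus\{0\}$ (for $F$) or $-Qd\in\operatorname{int}K$ (for $FW$). Every $y\in Z_\varepsilon\cap O$ is then dominated in the same sense by the feasible point $y+sd$, for small $s>0$. Hence $\operatorname{dist}(\bar x,G(Q))$ never takes a value in $(0,\varepsilon)$.

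Fix $c\in\operatorname{int}K$ and $\lambda_0\in\operatorname{int}K^*$, and put
$$\lambda_\varepsilon=\lambda+\varepsilon\lambda_0,\qquad Q_1=P-\varepsilon cv^\top,\qquad Q_2=P-\varepsilon\,\frac{\lambda_\varepsilon\lambda_0^\top P}{|\lambda_\varepsilon|^2}.$$
Since $v\in\Gamma$ and $Q_1v\in-\operatorname{int}K$, we have $\bar x\notin G(Q_1)$. On the other hand, $Q_2^\top\lambda_\varepsilon=P^\top\lambda$. By (1), $\bar x$ minimizes $\langle\lambda_\varepsilon,Q_2\cdot\rangle$ on $\bar x+\Gamma$. As $\lambda_\varepsilon\in\operatorname{int}K^*$, it follows that $\bar x\in G(Q_2)$.

The distance function is therefore discontinuous on the segment $[Q_1,Q_2]$. All these problems lie within $O(\varepsilon)$ of $\sigma$, so (d) fails. $\diamond$

Let $\mathcal R$ be the set of problems in $\mathcal S$ all of whose weakly efficient points are regular.

**Corollary 3.4** *For an open set $\mathcal O\subset\mathcal S$ the following are equivalent: $F$ is Kuratowski continuous on $\mathcal O$; $FW$ is Kuratowski continuous on $\mathcal O$; $\mathcal O\subset\mathcal R$. In that case $F=FW$ on $\mathcal O$, and this map is pseudo-Lipschitz at every point of its graph over $\mathcal O$.*

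*The largest such set is $\operatorname{int}\mathcal R$, and it contains $\mathcal U$. If $\sigma\in\mathcal S$ and $FW(\sigma)$ is nonempty and bounded, then $\sigma\in\operatorname{int}\mathcal R$ if and only if $\sigma\in\mathcal R$.*

Proof: In $\mathbb R^N$, Kuratowski convergence implies convergence of the distance functions. So continuity of either map on $\mathcal O$ gives condition (d) of Theorem 3.3 at every weakly efficient point, and $\mathcal O\subset\mathcal R$. The converse and the additional properties follow from Theorem 3.3(b) and Lemma 2.3. Theorem 3.1 then gives $\mathcal U\subset\operatorname{int}\mathcal R$.

Let $\sigma\in\mathcal R$, with $FW(\sigma)$ nonempty and bounded. The unit vectors of $K^*$ form a connected set $\Lambda$. Let $\Lambda_0$ consist of those $\lambda\in\Lambda$ for which $\langle\lambda,P\cdot\rangle$ attains its minimum on $Z(\sigma)$. All minimizers lie in the bounded set $FW(\sigma)$, so $\Lambda_0$ is closed, and it is nonempty. For the same reason, $\lambda\in\Lambda_0$ if and only if $\langle\lambda,Pd\rangle>0$ for all unit recession directions $d$. So $\Lambda_0$ is also open in $\Lambda$. Hence $\Lambda_0=\Lambda$, and $Pd\in\operatorname{int}K$ for every such $d$.

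Suppose that $\sigma_k\to\sigma$ and that $x_k\in FW(\sigma_k)$ are not regular. If $|x_k|\to\infty$ along a subsequence, then $x_k/|x_k|$ clusters at a recession direction. This gives $P_k(x_k-x^\circ)\in\operatorname{int}K$ for infinitely many $k$, which is impossible because $x^\circ\in Z(\sigma_k)$ for large $k$. So $(x_k)$ has a cluster point, which lies in $FW(\sigma)$ by Lemma 2.3. This contradicts Theorem 3.3(b). $\diamond$

It remains to treat a prescribed feasible set. For scalar problems, the link between the boundary structure of convex sets and generic properties was used by Pataki and Tunçel [15].

**Theorem 3.5** *Let $(B,b)$ satisfy the Slater condition. There is an $F_\sigma$ set $\mathcal E\subset\mathbb R^{l\times N}$ of $\sigma$-finite $\mathcal H^{lN-1}$ measure with the following property. For $P\notin\mathcal E$ and $\sigma=(B,b,P)$ we have $F(\sigma)=FW(\sigma)$, and both maps are Kuratowski continuous at $\sigma$ under perturbations of all data. In particular, this holds for a dense $G_\delta$ set of objectives of full Lebesgue measure.*

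Proof: Write $Z$ for the feasible set. Let $\mathcal E$ be the set of $P$ for which there are $x\in FW(B,b,P)$ and $y\in Z\setminus\{x\}$ with $P(x-y)\in K$. Requiring $|x|,|y|\le k$ and $|x-y|\ge1/k$ defines a closed set of objectives, by Lemma 2.3. So $\mathcal E$ is $F_\sigma$.

1. Let $P\in\mathcal E$, and let $x$ minimize $\langle\lambda,P\cdot\rangle$ on $Z$, where $\lambda\in K^*$ is a unit vector. Put
   $$v=\frac{y-x}{|y-x|},\qquad u=-P^\top\lambda,\qquad c=-Pv\in K.$$
   Then $0\ge\langle u,v\rangle=\langle\lambda,c\rangle\ge0$. So either $u=0$, or $N\ge2$ and $(v,u/|u|)$ is a pair as in Theorem 2.2. Consequently $(v,u)$ lies in a fixed set $A$ of $\sigma$-finite $\mathcal H^{N-1}$ measure. Here and below we use that the product of a set of $\sigma$-finite $\mathcal H^m$ measure with $\mathbb R^j$ has $\sigma$-finite $\mathcal H^{m+j}$ measure.

   Since $\langle\lambda,c\rangle=0$, the point of $K$ nearest to $z=c-\lambda$ is $c$. Thus $(\lambda,c)$ is a Lipschitz function of $z$, and $z$ lies on the convex hypersurface $\{\operatorname{dist}(\cdot,K)=1\}$. This hypersurface is a countable union of Lipschitz images of subsets of $\mathbb R^{l-1}$.

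   Finally, $Q=P+cv^\top+\lambda u^\top$ satisfies $Qv=0$ and $Q^\top\lambda=0$. Such matrices form a space of dimension $(l-1)(N-1)$, which depends smoothly on the unit vectors $\lambda,v$. Therefore $\mathcal E$ is covered by countably many Lipschitz images of subsets of
   $$A\times\mathbb R^{l-1}\times\mathbb R^{(l-1)(N-1)}.$$
   The dimensions add up to $lN-1$, which proves the measure bound.

2. Let $P\notin\mathcal E$, $\sigma_k\to\sigma$ and $x\in FW(\sigma)$. The point $x$ is strictly efficient, so $F(\sigma)=FW(\sigma)$. By Lemma 2.3 there are $x_k\in Z(\sigma_k)$ tending to $x$. The sets
   $$Y_k=\{y\in Z(\sigma_k):P_k(x_k-y)\in K\}$$
   are closed and convex, and contain $x_k$. Their diameters tend to zero. Otherwise infinitely many would contain a point at a fixed positive distance from $x_k$, and a cluster point of these would contradict the strict efficiency of $x$.

   For large $k$ the set $Y_k$ is thus compact, and it contains an efficient point as in the proof of Theorem 3.3. Together with Lemma 2.3 this gives
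   $$FW(\sigma)\subset Li\,F(\sigma_k)\subset Ls\,FW(\sigma_k)\subset FW(\sigma),$$
   so both maps are Kuratowski continuous at $\sigma$. $\diamond$

If $B(T)$ spans $\mathbb R^N$, as assumed in [1], Lemma 2.9 shows that the solvable objectives outside $\mathcal E$ are dense among all solvable objectives. So Theorem 3.5 contains Theorem 3.6 of [1].

In Theorem 3.5 the dense $G_\delta$ set cannot in general be replaced by an open one. Take $l=1$ and a planar convex body whose edge normals are dense in the circle, such as a Minkowski sum of segments with dense directions and summable lengths. The solution map is discontinuous at every nonzero objective minimized on an edge. The openness in Theorem 3.1 therefore depends on perturbing the constraints. For bounded feasible sets, perturbing the right-hand side together with the objective is enough.
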